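# Rationalizing Algorithms for Identifying Community Structures: A Computational Impossibility Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can the algorithms used to partition networks be rationalized as maximum likelihood estimators of some model? We consider algorithms that see link counts from repeated observations, and that recover every community structure in large samples whenever the link probabilities within and across communities lie in two fixed intervals. Unless P = NP, no polynomial time algorithm of this kind is rationalized by any anonymous model that gives each community structure its own full-support distribution over networks.

## 1 Introduction

There are two ways to divide a network into communities. One can start from a model of how communities generate links and look for the most likely partition. The answer then has a clear meaning, but it may be hard to compute. Or one can start from a fast algorithm, in which case it may be unclear what the answer means.

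Čopič, Jackson and Kirman (2005) took the first route. They ended their paper by asking whether the two routes meet. Given an algorithm, is there some model of the data under which it finds the most likely partition?

Much has since been learned about objective functions. Newman (2016) related modularity to the likelihood of a planted partition model, and Young, St-Onge, Desrosiers and Dubé (2018) found block models behind many other objectives. Peixoto and Kirkley (2023) attach to an objective an implicit model of a single network. Meanwhile, objectives have been proved NP-hard one at a time (Křivánek and Morávek (1986), Bansal, Blum and Chawla (2004), Brandes et al. (2008)). This leaves open whether some other model has a likelihood that a fast algorithm maximizes.

We show that under two requirements there is no such model, unless P = NP. The first is that the model ignore the names of the nodes. The second is that the algorithm find every community structure in large samples, whenever the link probabilities are within a fixed distance of some $p_{in}$ and $p_{out}$. That distance may be as small as one likes.

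By a model we mean a distinct full-support distribution over networks for each community structure. The network is drawn repeatedly, and the algorithm sees how often each link appeared. Links within one draw may depend on each other in any way, and the distribution may depend in any way on the number and sizes of the communities. The model need not be computable, and need not resemble the process under which the algorithm is consistent. It may not, however, contain unknown parameters other than the partition.

The difficulty is that we have no formula for the objective, and so cannot tailor a hard network to it. We let the algorithm find the hard network itself. We show it a network containing many copies of a combinatorial problem. If its answer does not solve the problem, we rebuild the network around the communities it chose. When the problem has a solution, every two rebuildings raise the optimal value of the unknown objective by a definite amount. That value is bounded, so the algorithm must soon reveal a solution.

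Our notion of rationalization is closest to that of Conitzer and Sandholm (2005), who ask which voting rules are maximum likelihood estimators from independent votes. The convexity argument that leads from models to linear scores is in the tradition of Young (1975). Kleinberg (2002) proved an impossibility theorem for clustering in which the axioms contradict each other. Ours are compatible, since the likelihood method of Čopič, Jackson and Kirman satisfies them. What they exclude is fast computation.

Sections 2 and 3 give definitions, and Section 4 states the axioms and theorems. Section 5 shows that fast methods exist once anonymity is dropped, the intervals are allowed to shrink, or only two communities need to be found. Section 6 describes the reduction. Proofs are in the appendix.

## 2 Definitions

### 2.1 Networks and Community Structures

Let $N=\{1,\dots,n\}$ be the set of nodes and $E$ the set of unordered pairs of nodes. A *simple network* is an element of $\{0,1\}^E$. A *network of size* $t$ is an element $g\in\{0,\dots,t\}^E$, which we view as the sum of $t$ simple networks. This is the undirected case of the setting of Čopič, Jackson and Kirman, with all capacities equal to $t$.

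A *community structure* is a partition $\pi$ of $N$. Let $In(\pi)$ be the set of pairs that lie inside a community, and let $\chi_\pi\in\{0,1\}^E$ be its indicator. Permutations $\tau$ of $N$ act on networks and partitions by relabeling.

### 2.2 Algorithms

An *algorithm* $A$ assigns a community structure $A(g,t)$ to every network, for every $n$ and $t$. It runs in *polynomial time* if it takes time polynomial in $n$ and $t$.

### 2.3 Models and Rationalization

A *model* assigns to each $n$ and each community structure $\pi$ a probability distribution $P_\pi$ on simple networks. Each $P_\pi$ has full support, and different structures have different distributions.

A model *rationalizes* $A$ if, for every sequence of simple networks $\gamma^1,\dots,\gamma^t$,

$$A(\gamma^1+\dots+\gamma^t,\,t)\in\arg\max_\pi\ \prod_{i=1}^t P_\pi(\gamma^i).$$

Independent repetition gives this definition its content, as Conitzer and Sandholm point out for voting. Without it, one could simply declare that $\pi$ generates those networks on which the algorithm returns $\pi$.

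## 3 Linear Scores

A *linear score* assigns to each $n$ and $\pi$ an affine function

$$F_\pi(x)=W_\pi\cdot x+F_\pi(0),\qquad x\in\mathbb R^E .$$

We call $W_\pi(e)$ the *weight* of the pair $e$. To *maximize* the score on a network is to find some $\pi$ with the largest value of $F_\pi(g/t)$.

The log-likelihood per observation of any model with independent links is a linear score. For the model with probabilities $p_{in}$ and $p_{out}$, it is equivalent to

$$F_\pi(x)=\sum_{e\in In(\pi)}(x_e-\bar p) \tag{1}$$

for a threshold $\bar p$ strictly between $p_{out}$ and $p_{in}$. In a general linear score the weights and the constant may depend on the whole partition, and the score need not be a sum over communities.

## 4 Axioms on Algorithms and Models

The first axiom says that the names of the nodes carry no information.

**Axiom 1 (Anonymity).** *A model is anonymous if $P_{\tau\pi}(\tau\gamma)=P_\pi(\gamma)$ for all $\tau,\pi,\gamma$. A linear score is anonymous if $F_{\tau\pi}(\tau x)=F_\pi(x)$ for all $\tau,\pi,x$.*

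Next, fix two disjoint intervals $I_{out}$ and $I_{in}$ of positive length in $[0,1]$, with $I_{in}$ above $I_{out}$. They do not depend on $n$. The *box* of $\pi$ is the set of vectors $p$ with $p_e\in I_{in}$ for $e\in In(\pi)$ and $p_e\in I_{out}$ otherwise.

**Axiom 2 (Robust Consistency).** *For every $n$, every $\pi$, and every $p$ in the box of $\pi$: if the $g_e$ are independent Binomial$(t,p_e)$ variables, then the probability that $A(g,t)=\pi$ tends to 1 as $t\to\infty$.*

No rate of convergence is required. Maximizing (1) satisfies the axiom. So do single, average and complete linkage clustering, when stopped at a fixed threshold between the two intervals.

### 4.1 Two Impossibility Theorems

**Theorem 1.** *Suppose that an algorithm satisfies robust consistency and is rationalized by an anonymous model. Then computing its output is NP-hard under polynomial time Turing reductions. In particular, if it runs in polynomial time, then P = NP.*

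We derive this from a theorem about linear scores, for which consistency takes a deterministic form.

**Axiom 3 (Tolerance).** *A linear score is tolerant at $\pi$ if $F_\pi(x)>F_\rho(x)$ for every $x$ in the box of $\pi$ and every $\rho\ne\pi$.*

**Theorem 2.** *Fix $\theta>0$. Suppose that an anonymous linear score is tolerant at every community structure whose communities have at most $n^\theta$ nodes. Then maximizing it is NP-hard under polynomial time Turing reductions, even with $t$ bounded by a polynomial in $n$. The reduction depends only on $I_{in}$, $I_{out}$ and $\theta$, and it works however ties are broken.*

Theorem 2 covers every anonymous model with independent links whose likelihood is tolerant at these structures, however the link probabilities depend on community sizes. The reduction uses a single pair $(n,t)$ for each instance. So the score may also depend on $t$, for instance through an anonymous prior or penalty, provided that it is tolerant for each $t$.

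## 5 Relaxing the Axioms

We now show that the hypotheses cannot simply be dropped. First, a model that ranks the pairs of nodes in advance can be solved quickly.

**Proposition 1.** *There is a model with independent links, not anonymous, that rationalizes a polynomial time algorithm satisfying robust consistency for any intervals lying strictly on either side of $1/2$.*

Second, the intervals must not shrink too quickly as the network grows.

**Proposition 2.** *There is an anonymous linear score that can be maximized in polynomial time and is tolerant at every community structure for the intervals $[0,\frac1{2n^2}]$ and $[1-\frac1{2n^2},1]$.*

Third, it matters which structures have to be found. One might expect any score that robustly finds two communities to inherit the hardness of graph bisection. This is not so.

**Proposition 3.** *There is an anonymous linear score that can be maximized in polynomial time on every network and that, for the intervals $[0,0.001]$ and $[0.999,1]$, is tolerant at every partition into two communities of at least two nodes each.*

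This score lets doubtful nodes stand alone, and rewards them at an increasing rate for doing so. Together with Theorem 2, it points to a computational counterpart of the resolution limit of Fortunato and Barthélemy (2007). A fast anonymous linear score can robustly find two communities. Unless P = NP, it must fail to be tolerant at some structures with small ones.

## 6 The Reduction

We reduce from the following problem. Given a tripartite graph $G$ with $k$ vertices in each part, decide whether it has a *triangle factor*, that is, a partition of its vertices into triangles. This is NP-complete; see Ćustić, Klinz and Woeginger (2015), who adapt a proof in Garey and Johnson (1979). By adding disjoint triangles, we may take $k$ larger than any given constant.

Choose rational numbers $p_{out}$ and $p_{in}$ in the interiors of the two intervals. From now on we measure the frequency of a link by its *level*

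$$x_e=\frac{g_e/t-p_{out}}{p_{in}-p_{out}} .$$

Scores remain affine and anonymous in these coordinates. There is an $r\le 1/4$, with $1/r$ an integer, such that the box of each $\pi$ contains every $x$ with $\|x-\chi_\pi\|_\infty\le r$. Define the constants

$$\varepsilon=r/2,\qquad c=1+4/r,\qquad d=c!,\qquad C=5d/r .$$

### 6.1 Cliques and Puzzles

We assign to each size a level that declines slowly with the size. Let

$$\delta=\frac{\varepsilon}{100\lceil\log_2k\rceil},\qquad \ell(2)=1,\qquad \ell(j+1)=\ell(j)-\delta\,2^{-\lceil\log_2j\rceil}.$$

The step from $j$ to $j+1$ lies between $\delta/(2j)$ and $\delta/j$. Let $\bar a$ be the largest $a$ with $\ell(a)\ge\varepsilon$. Summing the steps gives $\bar a\le2e^{2/\delta}$, which is polynomial in $k$. We take $k$ large enough that $\ell(d)\ge1-\varepsilon/4$. A size $a$ is *admissible* if $3\le a\le\bar a$. Let $Q=k\bar a$.

For admissible $a$, a *clique of order* $a$ is a set of $a$ nodes with all its pairs at level $\ell(a)$.

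A *puzzle of order* $a$ has $ka$ nodes and encodes $G$. Write $a=a_1+a_2+a_3$ with each $a_i\ge\lfloor a/3\rfloor$, and replace each vertex in part $i$ of $G$ by $a_i$ nodes. A pair of nodes is *high*, with level $\ell(a)$, if the nodes come from equal or adjacent vertices. Otherwise it is *low*, with level $\ell(a)-\varepsilon$.

A set of nodes in the puzzle is *perfect* if it has $a$ nodes and only high pairs. A set with only high pairs uses at most one vertex from each part, so perfect sets correspond exactly to triangles. Thus the puzzle can be partitioned into perfect sets if and only if $G$ has a triangle factor.

**Lemma 1.** *Let $B$ be a set of $b\ge2$ nodes in a clique or a puzzle. The average level of the pairs in $B$ is at most $\ell(b)$. If $B$ lies in a puzzle and is not perfect, the average is at most $\ell(b)-\delta/(2Q)$.*

### 6.2 The Networks

Define, in this order,

$$L=\frac{3Q^{C+1}}{r^2},\qquad K=\frac{2^{11}Q^3L}{\varepsilon},\qquad \kappa=\frac{\delta}{8Q^2K^C},\qquad Z=\frac{32QL}{\kappa},$$

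$$\mu=64\,d\,Q^3Z^2,\qquad m=\mu^{\max(5,\lceil1/\theta\rceil)} .$$

The numbers $L,K,1/\kappa,Z,\mu,m$ are integers bounded by polynomials in $k$. We will use the inequalities $Z\ge K\ge Q$, $\kappa\mu\ge32$, $\mu\ge L$ and $\mu\ge K^{C+2}/r$.

The nodes are divided into a *workspace* $M$ of $\mu$ nodes and a *reserve*. The reserve never changes. It consists of the following disjoint *groups*.

- For each $b\in\{1,\dots,K\}$ and each $\lambda\in\{0,\varepsilon,1\}$, there are $m$ *plain* groups of $b$ nodes, with all internal pairs at level $\lambda$.
- There are $m$ *banded* groups, each with nodes numbered $1,\dots,d$. A pair has level 1 if the numbers differ by less than $c$, and level $1-\varepsilon$ otherwise.

At most half of the pairs in a banded group have level 1, so its average level is at most $1-\varepsilon/2$.

The workspace is partitioned into *cells*. A cell is a clique, a puzzle, or what remains of one after some nodes are deleted. It thus has at most $Q$ nodes. Every pair that is not inside a cell or a group has level 0.

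We call such a network a *state*. All levels lie in $[0,1]$ and have a common denominator that is polynomial in $k$. So all states are networks of one polynomially bounded size $t$.

### 6.3 The Procedure

Start from a state whose cells are all cliques of order $d$. In each *round*, obtain a maximizer $\rho$ of the score on the current state. We use three terms to describe it.

- A *piece* is a nonempty intersection of a cell with a community of $\rho$.
- A piece is *useful* if its size is admissible and the community containing it has between $c$ and $K$ nodes. Otherwise the piece and its nodes are *wasted*.
- A node is *rare* if the communities with the same size as its own contain fewer than $2Z$ nodes in total.

There are at most $4Z^2\le\mu/(16Q)$ rare nodes. In each piece, either all nodes are rare or none is.

If some complete puzzle is divided into perfect pieces, stop and report that $G$ has a triangle factor. Otherwise, rebuild the workspace in one of two ways.

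**Regrouping.** Suppose that at least $\mu/(8Q)$ nodes are wasted. Then for some $s\le Q$, at least $\mu/(16Q^2)$ nodes lie in wasted pieces of size $s$ that are not rare. Select $J$ of these pieces, where $J$ is a multiple of $d$ and $Js\ge\mu/(32Q^2)$. Delete their nodes from their cells, and form these nodes into $Js/d$ cliques of order $d$.

**Recutting.** Suppose that fewer nodes are wasted. Freeze every cell that contains a wasted or rare node; these cells hold at most $3\mu/16$ nodes. Replace every other cell by its pieces, making each piece into a clique of the corresponding order. Then, as long as $k$ of these cliques have the same order, replace them by a puzzle of that order on the same nodes.

Fewer than $Q^2\le\mu/16$ nodes remain in the new cliques. So after a recutting, at least $3\mu/4$ nodes lie in complete puzzles.

The procedure never evaluates the score. It uses only the partitions that are returned to it.

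**Proposition 4.** *Under the hypotheses of Theorem 2, if $G$ has a triangle factor, then the procedure stops within $4L/\kappa+2$ rounds.*

## 7 Concluding Remarks

Several questions remain open.

First, our models are fully specified once the partition is given. Likelihoods that are maximized or integrated over further unknown parameters are convex in the data, but generally not affine. We have not proved anything about them.

Second, Theorem 1 concerns algorithms that recover every structure. It does not apply to methods that already have a resolution limit. It would be useful to know how many communities a fast anonymous linear score can robustly find.

Third, Theorem 2 treats intervals of fixed length, and Proposition 2 treats lengths of order $n^{-2}$. We do not know where the boundary lies.

Fourth, the results concern exact maximization in the worst case, and the degree of our polynomials grows as the intervals shrink. A fast algorithm may still agree with a likelihood method on typical data, or come close to its optimal value. For algorithms and models satisfying our axioms, any justification must be of some such weaker kind, unless P = NP.

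## 9 Appendix

We prove Theorem 2 first, and then use it to prove Theorem 1.

**Proof of Lemma 1:** For a clique, the claim holds because $\ell$ is decreasing. Let $B$ be an imperfect set in a puzzle of order $a$.

*Case 1: $b<a$.* The average is at most $\ell(a)\le\ell(b)-\delta/(2Q)$.

*Case 2: $b\ge a$.* If $b=a$, then $B$ contains a low pair. If that pair comes from two vertices in the same part, or if $B$ uses more than three vertices, then some part $i$ contains nodes of $B$ from two different vertices. We treat this together with the case $b>a$, by counting low pairs.

Let $b_i$ be the number of nodes of $B$ in part $i$. Each of these nodes forms a low pair with at least $b_i-a_i$ others in that part.

Suppose first that $b=a$. If some $b_i>a_i$, there are at least $b_i/2$ low pairs. Otherwise $b_i=a_i$ for all $i$. Then either some part of $B$ is spread over several vertices, giving at least $a_i-1\ge a_i/2$ low pairs, or $B$ consists of three whole vertices, two of them nonadjacent, giving at least $\min_i a_i$ low pairs. Since $a_i\ge a/5$, there are always at least $a/10$ low pairs. So the average is at most $\ell(a)-\varepsilon/(5a)\le\ell(a)-\delta/(2Q)$.

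Now suppose that $b>a$, and choose $i$ with $b_i\ge a_ib/a$. The number of low pairs is at least

$$\tfrac12 b_i(b_i-a_i)\ge\tfrac12(a_i/a)^2\,b(b-a)\ge b(b-a)/50 .$$

So the average is at most $\ell(a)-\varepsilon(1-a/b)/25$. On the other hand,

$$\sum_{j=a}^{b-1}\frac1j\le2\lceil\log_2k\rceil\,(1-a/b).$$

Indeed, the sum is at most $(b-a)/a$ when $b\le2a$, and at most $\lceil\log_2k\rceil$ when $2a<b\le ka$. Hence $\ell(a)-\ell(b)\le\varepsilon(1-a/b)/50$. The average is therefore below $\ell(b)$ by at least $\varepsilon/(50b)\ge\delta/(2Q)$. ∎

Until the proof of Theorem 2 is complete, fix a score satisfying its hypotheses. Write $\|\cdot\|$ for the $\ell_1$ norm.

By anonymity, the weight $W_\pi(e)$ of a pair inside a community depends only on $\pi$ and the size $b$ of that community. Call it $u_\pi(b)$. The weight of a pair joining two communities depends only on $\pi$ and their sizes. Call it $v_\pi(b,b')$.

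Let $\pi_0$ be the structure whose communities are the plain groups of level 1 and the banded groups, with every other node alone. We use the subscript 0 for its score and weights. Subtracting $v_0(1,1)\sum_ex_e$ from every $F_\pi$ preserves anonymity and all comparisons. So we assume $v_0(1,1)=0$. Then $F_0$ takes the same value at every state. Write $\alpha_b=u_0(b)$.

Call a structure *clean* if it is obtained from $\pi_0$ by partitioning $M$ into communities of at most $K$ nodes. Since $K\le n^\theta$, the score is tolerant at every clean structure.

**Lemma 2.** *If $\sigma$ is clean, $\rho$ is any structure, and $\|x-\chi_\sigma\|_\infty\le\varepsilon$, then*

$$F_\sigma(x)-F_\rho(x)\ge\varepsilon\|W_\sigma-W_\rho\|. \tag{2}$$

*If $\sigma\ne\rho$ are both clean, then*

$$(W_\sigma-W_\rho)\cdot(\chi_\sigma-\chi_\rho)>2r\|W_\sigma-W_\rho\|. \tag{3}$$

**Proof:** Let $\xi$ be the vector of signs of $W_\rho-W_\sigma$. Tolerance at $\sigma$, applied at $x+\varepsilon\xi$, gives (2). For (3), apply tolerance at $\chi_\sigma+r\xi$ and at $\chi_\rho-r\xi$, and add. ∎

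The next lemma describes the weights of $\pi_0$. Its proof rests on one observation: a weight that is repeated on $m$ pairs of the reserve cannot change much without changing the $\ell_1$ norm.

**Lemma 3.** *Each of $\alpha_2,\dots,\alpha_K$ is positive. Scale the score so that $\alpha_d=1$. Then:*

1. *$\alpha_b\le b^C$ for $2\le b\le K$, and $\alpha_b\ge b^{-C}$ for $c\le b\le K$;*
2. *$|v_0(b,b')|\le\mu^{-4}$ for all $b,b'\le K$;*
3. *if $\sigma$ is clean and its communities in $M$ have at most $Q$ nodes, then $\|W_\sigma-W_0\|\le\mu Q^{C+1}/r$.*

**Proof:** Let $\sigma\ne\pi_0$ be clean, and put $D=W_\sigma-W_0$. The difference $u_\sigma(b)-\alpha_b$ is the value of $D$ on at least $m$ pairs of the reserve, so it is at most $\|D\|/m$ in absolute value. Thus, on a pair inside a new community of size $b$, $D$ is within $\|D\|/m$ of $\alpha_b$. Apply (3) to $\sigma$ and $\pi_0$. Since $\mu^2/m\le r$, we get

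$$r\|W_\sigma-W_0\|<\sum_{B}\binom{|B|}2\alpha_{|B|}, \tag{4}$$

where $B$ runs over the communities of $\sigma$ in $M$ with at least two nodes.

Take nested sets $B_2\subset\dots\subset B_K\subset M$ with $|B_b|=b$. Let $\sigma_b$ be $\pi_0$ with $B_b$ made into a community, and put $D_b=W_{\sigma_b}-W_0$. By (4),

$$\alpha_b>0\qquad\text{and}\qquad\|D_b\|\le K^2\alpha_b/(2r).$$

We now compare $\sigma_{b+1}$ with $\sigma_b$. Put $\Delta=|\alpha_{b+1}-\alpha_b|$ and $\eta=(\|D_b\|+\|D_{b+1}\|)/m$. On pairs inside $B_b$, the vector $D_{b+1}-D_b$ is within $\eta$ of $\alpha_{b+1}-\alpha_b$. On the other $b$ pairs of $B_{b+1}$ it is within $\eta$ of $\alpha_{b+1}$. This is because the value of $D_b$ there is repeated on all pairs joining $B_b$ to a singleton of the reserve. So (3) gives

$$b(\alpha_{b+1}+\eta)\ge r\,b(b-1)(\Delta-\eta).$$

Since $m\ge8K^3/r^2$, we have $2\eta/r\le(2\alpha_{b+1}+\Delta)/(8K)$. Hence

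$$\Delta\le\frac{\alpha_{b+1}}{r(b-1)}+\frac{2\alpha_{b+1}+\Delta}{8K},\qquad\text{and so}\qquad\Delta\le\frac{2\alpha_{b+1}}{r(b-1)} .$$

Put $f_b=1+4/(r(b-1))$. It follows that $\alpha_b\le f_b\alpha_{b+1}$ for all $b$, and that $\alpha_{b+1}\le f_b\alpha_b$ for $b\ge c$. The product of the $f_j$ over $2\le j<d$ is at most $(5/r)^d\le2^C$. Their product over $d\le j<b$ is at most $b^{4/r}$. This proves part 1, and part 3 follows from (4).

For part 2, let $b\ge2$. The vector $D_b$ equals $v_{\sigma_b}(b,b')-v_0(1,b')$ on at least $m$ pairs joining $B_b$ to the reserve. It equals $v_{\sigma_b}(b,b')-v_0(b,b')$ on at least $m$ pairs inside the reserve. So

$$|v_0(b,b')-v_0(1,b')|\le\|D_b\|/m .$$

Applying this to each argument in turn gives $|v_0(b,b')|\le K^{C+2}/(rm)\le\mu^{-4}$. ∎

The *value* of a state $z$ is

$$V(z)=\max_\rho F_\rho(z)-F_0(z).$$

Put $S=\mu L$. We next show that a maximizer has weights close to those of $\pi_0$, although it need not be clean.

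**Lemma 4.** *For every state $z$ and every maximizer $\rho$ at $z$, we have $0\le V(z)\le S$ and $\|W_\rho-W_0\|\le S$.*

**Proof:** Form a random clean structure $\sigma$ as follows. Make each cell that comes from a clique or puzzle of order $a$ into one community with probability $\ell(a)$, and otherwise leave its nodes alone. Then $z=\mathbb E\chi_\sigma+\xi$ for a fixed $\xi$ with $\|\xi\|_\infty\le\varepsilon$.

Put $S_0=\mu Q^{C+1}/r$, so that $\|W_\sigma-W_0\|\le S_0$. We have $F_\sigma\le F_0$ at $\chi_{\pi_0}+\xi$, and hence $F_\sigma\le F_0+S_0$ at $\chi_\sigma+\xi$. By (2),

$$F_\rho(\chi_\sigma+\xi)+\varepsilon\|W_\rho-W_\sigma\|\le F_0(\chi_\sigma+\xi)+S_0 .$$

Taking expectations gives $V(z)+\varepsilon\,\mathbb E\|W_\rho-W_\sigma\|\le S_0$. Since $V(z)\ge0$, it follows that $V(z)\le S_0\le S$ and $\|W_\rho-W_0\|\le S_0/\varepsilon+S_0\le S$. ∎

**Lemma 5.** *Let $\rho$ be a maximizer at a state. Let $H$ be a set of pairs in $M$, with each node in at most $h\le2Q$ of them.*

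1. *If $c\le b\le K$, then $\rho$ has communities of size $b$, and $u_\rho(b)\ge K^{-C}/2$.*
2. *If each pair in $H$ joins different communities of $\rho$ and has an endpoint that is not rare, then $\sum_{e\in H}|W_\rho(e)|\le2hS/Z+1$.*
3. *If each pair in $H$ lies inside a community of more than $K$ nodes, then $\sum_{e\in H}|W_\rho(e)|\le2hS/K+1$.*

**Proof:** Put $D=W_\rho-W_0$, so that $\|D\|\le S$.

For part 1, call a plain group of size $b$ and level 1 *quiet* if the sum of $|D|$ over the pairs meeting it is at most $\alpha_b/4$. At most $8S/\alpha_b\le8\mu^3$ of these $m$ groups are not quiet, so more than $K$ are quiet.

Let $T$ be a quiet group. Then $W_\rho\ge3\alpha_b/4$ on pairs inside $T$, while $W_\rho\le\alpha_b/4+\mu^{-4}<3\alpha_b/4$ on pairs leaving $T$. So no pair inside $T$ has the same weight as a pair leaving $T$. This has two consequences.

- No community of $\rho$ contains both a node $i\in T$ and a node $j\notin T$. Otherwise any other node of $T$ would have equal weights to $i$ and to $j$. So $T$ is a union of communities.
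- If $T$ contains several communities, none of them has the same size as a community outside $T$. Otherwise a node in another community within $T$ would have equal weights to both.

Different quiet groups that are split therefore use different community sizes, all less than $b$. So fewer than $K$ are split, and some quiet group is a single community of $\rho$. Hence $u_\rho(b)\ge3\alpha_b/4\ge K^{-C}/2$.

For parts 2 and 3, let $R_i=\sum_j|D(ij)|$, so that $\sum_iR_i\le2S$. In part 2, take $ij\in H$ with $j$ not rare. At least $Z$ nodes $j'$ lie outside the community of $i$ and in a community of the same size as that of $j$. All of them have $W_\rho(ij')=W_\rho(ij)$. Since $i$ is alone in $\pi_0$, we also have $|W_0(ij')|\le\mu^{-4}$. Therefore

$$|W_\rho(ij)|\le R_i/Z+\mu^{-4}.$$

Summing over $H$ gives part 2. Part 3 follows in the same way, using the at least $K$ other nodes in the community of $i$. ∎

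**Proof of Proposition 4:** Suppose that $G$ has a triangle factor. Consider a round that does not stop, with state $z$, maximizer $\rho$, and new state $z'$. By anonymity, the maximal score at $z'$ is at least $F_\rho(z'')$ for any relabeling $z''$ of $z'$. Hence

$$V(z')-V(z)\ge F_\rho(z'')-F_\rho(z).$$

*Case 1: The round is a recutting.* Since $G$ has a triangle factor, we can relabel the nodes of each new puzzle so that the $k$ pieces from which it was made are perfect sets. Let $z''$ be the result. It differs from $z$ only on pairs of unfrozen nodes. These pairs are of three kinds.

(a) *Pairs inside a piece $B$.* They all receive level $\ell(|B|)$, so by Lemma 1 their total level does not fall. They share one weight, which is at least $K^{-C}/2$ by Lemma 5.

(b) *Pairs in the same community of $\rho$ but in different pieces.* They were in different cells, so their level was 0 and cannot fall. Their weight is positive.

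(c) *Pairs in different communities.* Those that change lie inside an old cell or a new cell, so each node is in at most $2Q$ of them. By Lemma 5 they cost at most $4QS/Z+1\le\kappa\mu/4$ in total.

So $V$ falls by at most $\kappa\mu/4$.

Suppose in addition that the previous round was a recutting. Then at least $3\mu/4-3\mu/16\ge\mu/2$ nodes lie in unfrozen complete puzzles, so there are at least $\mu/(2Q)$ such puzzles. The procedure did not stop, so each of them has an imperfect piece, and this piece is useful. By Lemma 1, the gain under (a) is at least

$$\frac{\mu}{2Q}\cdot\frac{\delta}{2Q}\cdot\frac{K^{-C}}2=\kappa\mu .$$

In this case $V$ rises by at least $3\kappa\mu/4$.

*Case 2: The round is a regrouping.* We pass from $z$ to $z''$ in two steps.

In the first step, set to 0 the levels between each selected piece and the rest of its cell. By part 2 of Lemma 5, this costs at most $2QS/Z+1$. Then give all pairs inside each selected piece $B$ a common level $\lambda_B$, using the first of the following rules that applies.

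- If its community has more than $K$ nodes, take $\lambda_B=0$. By part 3 of Lemma 5, these pieces cost at most $2QS/K+1$ in total.
- If $s=1$, or if the weight inside $B$ is not positive, take $\lambda_B=0$.
- If $s<c$, take $\lambda_B=1$.
- Otherwise take $\lambda_B=\varepsilon$.

The second and third rules cost nothing, since all levels lie in $[0,1]$. Under the fourth rule, the community has between $c$ and $K$ nodes and $s\ge c$, so $B$ can be wasted only because $s>\bar a$. By Lemma 1 its average level was below $\varepsilon$, so this rule costs nothing either. Call the resulting network $z^\circ$. Then

$$F_\rho(z^\circ)-F_\rho(z)\ge-\frac{4QS}K-2=-\frac{\varepsilon\mu}{512Q^2}-2. \tag{5}$$

In the second step we change only the reserve. For each selected piece $B$, choose a different plain group $T_B$ of size $s$ and level $\lambda_B$. Also choose $Js/d$ banded groups. We need at most $\mu$ groups of each kind. Among the $m$ groups of a kind, take those for which the sum of $|W_\rho-W_0|$ over the pairs meeting the group is smallest. That sum is at most $4S/m$ for each chosen group.

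Replace each chosen banded group by a clique of order $d$. Replace the $J$ groups $T_B$ by $Js/d$ banded groups on the same nodes. If $s<c$, then $s$ divides $d$, and we give each $T_B$ consecutive numbers within one banded group. Any $T_B$ of level 1 thus keeps all its internal pairs at level 1.

Call the result $z''$. It is a relabeling of $z'$. Indeed, the selected pieces now stand in for the groups $T_B$, the number of banded groups is unchanged, and there are $Js/d$ new cliques of order $d$.

We evaluate the change $z''-z^\circ$ first with the weights $W_0$. Among pairs inside communities of $\pi_0$, only those in the chosen banded groups change. Their weight is $\alpha_d=1$. Their average level rises from at most $1-\varepsilon/2$ to $\ell(d)\ge1-\varepsilon/4$. This contributes at least

$$\frac{Js}d\binom d2\frac\varepsilon4\ge\frac{\varepsilon\mu}{128Q^2}.$$

At most $2\mu^2$ other pairs change, each with weight at most $\mu^{-4}$ in absolute value. Passing from $W_0$ to $W_\rho$ costs at most $8\mu S/m$. These two errors total at most 1. Combining this with (5),

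$$V(z')-V(z)\ge\frac{3\varepsilon\mu}{512Q^2}-3\ge\kappa\mu ,$$

since $\kappa\le\varepsilon/(800Q^2)$ and $\kappa\mu\ge32$.

In any two consecutive rounds, either one is a regrouping or the second is a recutting that follows a recutting. So every two rounds that do not stop raise $V$ by at least $\kappa\mu/2$. By Lemma 4, $V$ stays between 0 and $\mu L$. Hence $4L/\kappa+2$ rounds cannot pass without stopping. ∎

**Proof of Theorem 2:** Run the procedure for $4L/\kappa+2$ rounds. If it stops, it has found a triangle factor. If it does not, then by Proposition 4 there is none. The number of rounds, the number of nodes and the size $t$ are polynomial in $k$, and the procedure does not depend on the score. ∎

**Proof of Theorem 1:** We show that $A$ maximizes an anonymous and tolerant linear score.

Fix $n$. Let $\Sigma$ be the simplex of distributions $\nu$ on simple networks, and write $\bar\nu\in[0,1]^E$ for the mean of $\nu$. Put

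$$\Lambda_\pi(\nu)=\sum_\gamma\nu(\gamma)\log P_\pi(\gamma).$$

These are distinct affine functions on $\Sigma$. Let $\Sigma_\pi$ be the polytope on which $\Lambda_\pi$ is largest.

We first claim that $\nu\in\Sigma_\pi$ whenever $\bar\nu$ is in the box of $\pi$. By robust consistency and the law of large numbers, for all large $t$ there are networks $g^t$ with $A(g^t,t)=\pi$ and $g^t/t\to\bar\nu$. Take sequences of $t$ simple networks whose empirical distributions tend to $\nu$. By changing $o(t)$ entries, we can make their sums equal to $g^t$. Since the model rationalizes $A$, the new empirical distributions lie in $\Sigma_\pi$, and hence so does their limit $\nu$.

Thus every $\Sigma_\pi$ has full dimension. In its interior, $\pi$ is the only maximizer.

Next suppose that $\Sigma_\pi$ and $\Sigma_\rho$ share a facet. Let $\xi$ be a rational signed measure on simple networks with $\sum_\gamma\xi(\gamma)=0$ and $\sum_\gamma\xi(\gamma)\gamma=0$. Suppose that $\Lambda_\pi(\xi)\ne\Lambda_\rho(\xi)$. Then for a small rational $\lambda$, and a rational $\nu$ close enough to a relative interior point of the facet, one of $\nu\pm\lambda\xi$ is interior to $\Sigma_\pi$ and the other is interior to $\Sigma_\rho$. These are the empirical distributions of two sequences with the same length and the same sum. On that sum $A$ would have to return both $\pi$ and $\rho$, which is impossible.

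So $\log P_\pi-\log P_\rho$ is orthogonal to every such $\xi$, and is therefore an affine function of $\gamma$. Any two of the polytopes are joined by a chain in which neighbors share a facet. So the same holds for all $\pi$ and $\rho$.

It follows that $\log P_\pi$, minus the average of $\log P_\rho$ over all $\rho$, extends uniquely to an affine function $F_\pi$ on $\mathbb R^E$. This score is anonymous, and

$$F_\pi(\bar\nu)-F_\rho(\bar\nu)=\Lambda_\pi(\nu)-\Lambda_\rho(\nu).$$

Hence $A$ maximizes it on every network. On the box of $\pi$ we have $F_\pi\ge F_\rho$. Since $F_\pi\ne F_\rho$, the inequality is strict in the interior of the box. So the score is tolerant at every structure for slightly smaller intervals, and Theorem 2 applies. ∎

**Proof of Proposition 1:** List the pairs as $e_1,e_2,\dots$, and put $R=n^n+2$. Let $e_i$ be linked with probability $p_i$ inside a community and $1-p_i$ across communities, where $\log(p_i/(1-p_i))=R^{-i}$. Up to a term that does not depend on $\pi$, the log-likelihood is

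$$\sum_{e_i\in In(\pi)}R^{-i}(2g_{e_i}-t).$$

Any maximizer satisfies robust consistency, since in large samples the true structure collects exactly the positive terms.

If $t>n^n$, we can examine all partitions in time polynomial in $n$ and $t$. Otherwise each nonzero term outweighs all later terms together. We then go through the nonzero terms in order. We require a pair to be together if its term is positive and apart if it is negative, unless this conflicts with earlier requirements. A conflict can be detected by computing the connected components of the pairs required to be together. The final components form a maximizer. ∎

**Proof of Proposition 2:** Here $x=g/t$. Give the one-community structure the constant score $-1/4$. Give every other $\pi$ the score $-\|x-\chi_\pi\|$, which is affine on $[0,1]^E$.

On the box of $\pi$, the distance to $\chi_\pi$ is less than $1/4$, and the distance to any other $\chi_\rho$ is more than $1/2$. This gives tolerance. A structure can beat the constant only if its indicator is obtained by rounding $x$. So only one candidate needs to be checked. ∎

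**Proof of Proposition 3:** Put $w=2g/t-1\in[-1,1]^E$. Call $y\in\{-1,0,1\}^N$ *feasible* if each sign occurs at least twice and the number $j$ of zeros is at most $n/20$. It describes the structure in which each sign forms a community and the zeros stand alone. Give this structure the score

$$F(y)=\sum_{uv\in E}w_{uv}y_uy_v+\frac{nj}2+\binom j2 .$$

Give every other structure the constant score $0.995\binom n2$. This is an anonymous linear score. For feasible $y$, the last two terms total at most $0.525\,nj$, and at least $0.95\,nj$ pairs meet a zero.

Let $y^*$ be feasible with no zeros. On its box, every pair contributes at least $0.998$ to $F(y^*)$, so $y^*$ beats the constant. Under another feasible $y$, no pair contributes more, and pairs meeting a zero contribute nothing. This loss exceeds the last two terms when $j>0$. When $j=0$ and $y\ne\pm y^*$, some pair contributes less. So the score is tolerant at $y^*$.

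For the algorithm we may assume $n\ge100$. It suffices to find a best feasible $y$ in the case where $F(y)\ge0.995\binom n2$. Let

$$\beta=\sum_{uv\in E}(1-w_{uv}y_uy_v),$$

and let $\beta_v$ be the part of this sum over pairs containing $v$. All terms are nonnegative, and

$$0.95\,nj\le\beta\le0.0025\,n^2+0.525\,nj .$$

Hence $j\le0.006\,n$ and $\beta\le0.006\,n^2$.

Some node $o$ has $\beta_o\le0.012\,n$. It is not a zero, and we may take $y_o=1$. Put $q_o=1$ and $q_v=w_{ov}$ for $v\ne o$. Then $\|q-y\|\le0.012\,n$. So the sums $\phi_v=\sum_{u\ne v}w_{uv}y_u$ and $\psi_v=\sum_{u\ne v}w_{uv}q_u$ differ by at most $0.012\,n$.

Let $X$ consist of two nodes of each sign. If $v\notin X$ and $y_v\ne0$, then changing $y_v$ to zero is feasible. Optimality gives $y_v\phi_v\ge n/2$, so $y_v$ is the sign of $\psi_v$. If $y_v=0$, optimality gives $|\phi_v|\le n/2+j$, so $v$ belongs to

$$U=\{v:|\psi_v|\le0.6\,n\}.$$

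Every $v\in U$ has $\beta_v\ge0.3\,n$, and so $|U|\le0.04\,n$.

The algorithm tries every choice of $o$, $X$ and the signs on $X$, discarding those with $|U|>n/20$. It gives each node outside $X$ the sign of $\psi_v$, with either sign if $\psi_v=0$. Write $\zeta$ for the resulting sign vector. It remains to choose which nodes of $U\setminus X$ to set to zero, and every such choice is feasible.

The score is quadratic in the indicators of these nodes. The coefficient of each product is $1+w_{uv}\zeta_u\zeta_v\ge0$. A quadratic function of binary variables with nonnegative product coefficients can be maximized by one minimum cut computation (Picard and Ratliff (1975)). The best of the resulting candidates and the one-community structure is a maximizer. ∎
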